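# Iterated Credit-Assignment CMAC: Worst-Case Learning Interference and Cyclic Learning Time after r Counting Passes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The credit-assignment cerebellar model articulation controller (CA-CMAC) gives each memory cell a share of the training error inversely proportional to its activation count. This paper asks how much learning interference counting can remove, and what is gained by counting again. The inverse count is the first step of an iteration in which each cell divides its credit by its load, the total share it receives in one cycle. For $n$ samples, each activating $g$ cells, the largest load after $r$ passes is within a factor $g^2n^{1/(r+1)}$ of the optimum. For fixed $g$, no deterministic rule that sees only $r$ steps of the overlap pattern has a smaller exponent. Suppose further that the association vectors are linearly independent, the credits stay fixed during training, and $g$, $r$ and the learning rate are constants. Then the asymptotic learning time in every cyclic order is $O(n^{2/(r+1)}/\lambda)$ cycles, where $1/\lambda$ is the usual random-order time scale for the same credits. In terms of the least eigenvalue $\mu$ of the unweighted correlation matrix, it is $O(n^2/\mu)$ for CMAC, $O(n^{3/2}/\mu)$ for CA-CMAC, and $O(n/\mu)$ after two or more passes. Examples with $g=3$ attain all these exponents.

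**Key words:** cerebellar model articulation controller; credit assignment; learning interference; cyclic learning; matrix scaling

## Introduction

The cerebellar model articulation controller (CMAC) of Albus [1] stores each output as a sum of $g$ weights and divides each error equally among them. Wong and Sideris [2] identified its cyclic learning with the Gauss–Seidel method. Yao and Zhang [3] determined the admissible learning rates, and He et al. [4] removed the assumption of positive definiteness.

Because samples share cells, correcting one sample disturbs others. Su et al. [5] proposed to limit this learning interference by giving less of the error to frequently activated cells. Zhang et al. [6] described the resulting CA-CMAC by a fixed credit matrix and studied its convergence. They observed in simulations that it is faster than CMAC, but gave no bound on the remaining interference or on the gain in speed.

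Two other lines of work are relevant. The first compares orders of presentation for a given matrix. Random order converges at a rate set by the least eigenvalue [7], while the bounds for cyclic order [8–10] also involve the size of the off-diagonal part. Sun and Ye [9] showed that cyclic order can be slower by a factor of order $n^2$.

The second concerns load balancing. The iteration studied here is the Sinkhorn–Knopp scaling [11] of the activation matrix. Its approach to the limit is analyzed in Refs. [12–14], which, as far as we know, do not determine the largest load after a fixed number of steps. The closest result of that kind is due to Chan et al. [15]. They obtained a trade-off between rounds and maximum load for edge orientation in graphs, using a different algorithm, together with lower bounds.

In this paper, we regard the inverse count as one pass of a repeatable procedure and find the worst-case exponent of $n$ after each number of passes. The rule of Refs. [5, 6] has the best exponent among one-step local rules, and it lowers the penalty for cyclic order from $n^2$ to $n$. Each further pass lowers that penalty again. Measured against the conditioning of the unweighted problem, however, the exponent improves exactly twice, from $2$ to $3/2$ to $1$.

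## 1 Iterated Credit-Assignment CMAC Algorithm

Let $A=[A_1,\dots,A_n]$ be the $N\times n$ binary matrix of association vectors, with $n\ge2$ and with $g\ge2$ ones in each column. Write $j\sim k$ when sample $k$ activates cell $j$. Let $f(j)$ be the number of samples activating $j$, and discard unused cells.

A credit matrix is a positive diagonal matrix $F=\mathrm{diag}(F_j)$. As in the analysis of Ref. [6], it is fixed during training. Presenting sample $k$ with target $Y_k$ updates each cell $j\sim k$ by

$$w_j\leftarrow w_j+\beta p_{kj}(Y_k-A_k^{\mathrm T}W),\qquad p_{kj}=\frac{F_j}{g_k},\qquad g_k=\sum_{j\sim k}F_j,\tag{1}$$

where $W=(w_j)$ and $0<\beta<2$. Multiplying $F$ by a constant changes nothing. The credit correlation matrix is $D=A^{\mathrm T}FA$, and its diagonal part is $G=\mathrm{diag}(g_k)$.

Define the *load* of a cell and the largest load by

$$\ell_j=\sum_{k\sim j}p_{kj},\qquad \ell=\max_j\ell_j .$$

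A unit correction of output $k$ moves output $i$ by $D_{ik}/g_k$. If every sample is corrected by one unit, output $i$ therefore moves by

$$\sum_k D_{ik}/g_k=\sum_{j\sim i}\ell_j .\tag{2}$$

Thus $\ell$ measures the worst interference per cycle, up to a factor $g$.

The iterated rule is

$$F^{(0)}=I,\qquad F_j^{(r+1)}=F_j^{(r)}/\ell_j^{(r)},\tag{3}$$

where $\ell_j^{(r)}$ is the load under $F^{(r)}$. Each step takes one pass through the inputs and one accumulator per cell, and does not use the targets. The case $r=0$ is conventional CMAC. The case $r=1$ is CA-CMAC, since $F_j^{(1)}=g/f(j)$.

With $u_j=1/F_j$ and $v_k=1/g_k$, we have $p_{kj}=v_k/u_j\le1$, and Eq. (3) becomes

$$u_j^{(r+1)}=\ell_j^{(r)}u_j^{(r)}=\sum_{k\sim j}v_k^{(r)},\qquad \frac1{v_k^{(r)}}=\sum_{j\sim k}\frac1{u_j^{(r)}} .\tag{4}$$

## 2 Interference and Convergence Speed

We first relate the load to the speed of cyclic learning. Assume that $D$ is positive definite, which means that the $A_k$ are linearly independent. Number the samples in their order of presentation and write $D=L+G+L^{\mathrm T}$, with $L$ strictly lower triangular.

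Starting from zero weights, we have $W=FA\Delta$, and cyclic learning is successive over-relaxation for $D\Delta=Y$ [6]. Its iteration matrix is $T=I-(G/\beta+L)^{-1}D$. With $\rho$ denoting spectral radius, define the *learning time*

$$\tau=\frac1{1-\rho(T)^2}.$$

Up to an additive constant, this is the asymptotic number of cycles needed to reduce the squared error by a factor $e$.

Let $\lambda$, $\lambda'$ and $\Lambda$ be the smallest, second smallest and largest eigenvalues of $G^{-1}D$. For uniformly random presentation, the standard bound on the expected squared error is a factor $1-\beta(2-\beta)\lambda/n$ per sample [7]. Hence $\lambda\tau$ measures the penalty for cyclic order. Put

$$c=(2-\beta)/\beta,\qquad m=\lceil\log_2n\rceil,\qquad S=L-L^{\mathrm T}.$$

**Theorem 1** If $D$ is positive definite, the following hold for every credit matrix.

a) $\ell\le\Lambda\le g\ell$.

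b) In every order, $\tau\le\Lambda^2/[\beta(2-\beta)\lambda]$.

c) If $\lambda(\Lambda-1)\ge4\pi cm$, then some order has $\tau\ge\lambda(\Lambda-1)^2/(16\pi^2c)$.

Part b) is a standard type of estimate. Part c) shows that its quadratic dependence on the load is real on every well-conditioned problem with a large load.

The proof starts from a classical eigenvalue formula [16]. Since $2(G/\beta+L)=D+cG+S$, the map $\zeta=(1+z)/(1-z)$ takes the eigenvalues $z$ of $T$ onto those of

$$Z=cD^{-1/2}GD^{-1/2}+D^{-1/2}SD^{-1/2}=Z_1+Z_2 .$$

Here $Z_1$ is positive definite with norm $c/\lambda$, and $Z_2$ is skew-symmetric. Thus $0<\operatorname{Re}\zeta\le c/\lambda$. If $Tx=zx$ with $x\ne0$, then $\zeta=x^*(cG+S)x/x^*Dx$, and so

$$\frac1{1-|z|^2}=\frac{|1+\zeta|^2}{4\operatorname{Re}\zeta}=\frac{|x^*(G/\beta+L)x|^2}{c\,(x^*Gx)(x^*Dx)}\le\frac{(|x|^{\mathrm T}D|x|)^2}{\beta(2-\beta)(x^*Gx)(x^*Dx)} .\tag{5}$$

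Here $|x|$ is the vector of moduli. The last step uses $L\ge0$ entrywise and $1/\beta>1/2$.

**Lemma 1** Fix an order of presentation.

a) If some $x\ne0$ satisfies $|x^*Sx|\ge\omega\,x^*Dx$ with $\omega\ge4cm/\lambda$, then $\tau\ge\lambda\omega^2/(16c)$.

b) $4\tau\ge c/\lambda-2m\Lambda/\sqrt{\lambda\lambda'}$.

**Proof** We use an argument of Kahan [17]. In a Schur basis, $Z$ is a diagonal matrix plus a strictly upper triangular matrix $R$. This $R$ is the strictly upper part of both $Z+Z^*$ and $Z-Z^*$.

By repeated bisection, the strictly upper part of any $n\times n$ matrix $M$ is a sum of at most $m$ matrices, each made of blocks of $M$ on disjoint rows and columns. Its norm is therefore at most $m\|M\|$. Hence

$$\rho(Z)\ge\|Z\|-2m\min(\|Z_1\|,\|Z_2\|).\tag{6}$$

In case a), $\|Z\|\ge\omega$, so some eigenvalue has $|\zeta|\ge\omega/2$. The first equality of Formula (5) and $\operatorname{Re}\zeta\le c/\lambda$ give the claim.

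For b), the same equality gives $4\tau\ge\rho(Z)$, and $\|Z\|\ge c/\lambda$. It remains to bound $\|Z_2\|$. This norm equals $|a^{\mathrm T}Sb|$ for some real $D$-orthonormal pair $a,b$, and the value is unchanged when the pair is rotated in its plane. Rotate until $a$ is $G$-orthogonal to an eigenvector for $\lambda$. Then $a^{\mathrm T}Ga\le1/\lambda'$ and $b^{\mathrm T}Gb\le1/\lambda$. Consequently $\|Z_2\|\le|a|^{\mathrm T}D|b|\le\Lambda/\sqrt{\lambda\lambda'}$, and Formula (6) applies. ∎

**Proof of Theorem 1** a) By Eq. (2), the nonnegative matrix $DG^{-1}$ has row sums at most $g\ell$. Conversely, take $x_k=v_k$ for $k\sim j$ and $x_k=0$ otherwise. Then $x^{\mathrm T}Dx\ge\ell_j\,x^{\mathrm T}Gx$.

b) In Formula (5), use $|x|^{\mathrm T}D|x|\le\Lambda x^*Gx$ and $x^*Dx\ge\lambda x^*Gx$.

c) Choose $\xi\ge0$ with $\xi^{\mathrm T}G\xi=1$ and $\xi^{\mathrm T}D\xi=\Lambda$. Take independent uniform angles $\theta_k\in[0,2\pi)$, present the samples by increasing angle, and set $x_k=\xi_ke^{\mathrm i\theta_k}$. Then $E(x^*Dx)=1$ and

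$$E(\mathrm i\,x^*Sx)=\sum_{i\ne k}D_{ik}\xi_i\xi_k\,E\sin|\theta_i-\theta_k|=\frac{\Lambda-1}{\pi}.$$

Some outcome therefore satisfies Lemma 1a) with $\omega=(\Lambda-1)/\pi$. ∎

### 2.1 Interference after r passes

In this subsection $D$ may be singular. For a nonempty set $K$ of samples, let $\Gamma(K)$ be the set of cells they activate, and put

$$\ell_*=\max_K|K|/|\Gamma(K)| .$$

The shares of the samples in $K$ add up to $|K|$, so every credit matrix has $\ell\ge\ell_*$. Also $\ell_*\ge1/g$, and $\ell_*\le1$ when $D$ is positive definite.

**Theorem 2** For every training set and every $r\ge0$,

$$\ell^{(r)}\le\big(g^{2r-1}\ell_*^{\,r}\,n\big)^{1/(r+1)}\le g^2n^{1/(r+1)}\ell_* .\tag{7}$$

In particular, CA-CMAC has $\ell\le\sqrt{gn}$ when $D$ is positive definite.

The proof rests on two opposing facts. A cell can have a large load only if its credit is already very small, and no credit can become too small. The first fact is a pointwise bound, similar in form to the Aronson–Bénilan estimate for nonlinear diffusion [18]. For $t\ge1$, let $h_k^{(t)}=v_k^{(t)}/v_k^{(t-1)}$.

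**Lemma 2** For all cells $j$ and samples $k$,

$$(\ell_j^{(t)})^t\le g^tu_j^{(t)}\quad(t\ge0),\qquad (h_k^{(t)})^t\le g^tv_k^{(t)}\quad(t\ge1).\tag{8}$$

Moreover, all $\ell_j^{(t)}$ and $h_k^{(t)}$ are at least $1/g$.

**Proof** Equation (4) gives

$$h_k^{(t)}=\sum_{j\sim k}p_{kj}^{(t)}\ell_j^{(t-1)},\qquad \ell_j^{(t)}=\sum_{k\sim j}\frac{v_k^{(t-1)}}{u_j^{(t)}}\,h_k^{(t)} .\tag{9}$$

Both sums are convex combinations. Since $\ell_j^{(0)}=f(j)/g\ge1/g$, the lower bounds follow.

The first inequality of Formula (8) holds at $t=0$. Assume it at $t-1$ and multiply by $\ell_j^{(t-1)}$. This gives $(\ell_j^{(t-1)})^t\le g^{t-1}u_j^{(t)}$. By Jensen's inequality,

$$(h_k^{(t)})^t\le g^{t-1}\sum_{j\sim k}p_{kj}^{(t)}u_j^{(t)}=g^tv_k^{(t)} .$$

For $j\sim k$ we have $v_k^{(t)}\le u_j^{(t)}$. Thus every $h_k^{(t)}$ in the second average of Eq. (9) is at most $g(u_j^{(t)})^{1/t}$, which closes the induction. ∎

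**Lemma 3** For all $t\ge0$ and all $j$, $u_j^{(t+1)}\le g^{t-1}\ell_*^{\,t}\,n$.

**Proof** By the fractional form of Hall's theorem, there are numbers $\alpha_{kj}\ge0$, supported on $j\sim k$, with $\sum_j\alpha_{kj}=1$ and $\sum_k\alpha_{kj}\le\ell_*$. Let $V_t=\sum_kv_k^{(t)}$, so that $V_0=n/g$. Since $v_k\le u_j$ for $j\sim k$,

$$V_{t+1}\le\sum_{k,j}\alpha_{kj}u_j^{(t+1)}\le\ell_*\sum_ju_j^{(t+1)}=g\ell_*V_t .$$

Finally, $u_j^{(t+1)}\le V_t$ by Eq. (4). ∎

**Proof of Theorem 2** Multiply the first inequality of Formula (8) by $\ell_j^{(r)}$ and apply Lemma 3:

$$(\ell_j^{(r)})^{r+1}\le g^ru_j^{(r+1)}\le g^{2r-1}\ell_*^{\,r}n .$$

The second bound in Formula (7) follows from $g\ell_*\ge1$. ∎

Next we show that a different formula for the credit cannot improve the exponent. Say that cell $j$ *sees* sample $k$ if there is a chain of at most $r$ samples that starts with a sample activating $j$, ends with $k$, and has a shared cell between consecutive members.

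A deterministic rule is *$r$-local* if $F_j$ depends only on $n$, $N$, $g$, the address of $j$, and the indices and cell addresses of the samples seen by $j$. Indices and addresses are arbitrary numberings. By Eq. (4), $F^{(r)}$ is $r$-local.

**Theorem 3** Let $g\ge2$, $r\ge0$ and $d\ge2$ be integers. For every $r$-local rule there is a training set with $D$ positive definite and $d\le n\le d^{r+1}g^r$ on which

$$\ell\ge d/g\ge n^{1/(r+1)}/g^2 .$$

**Proof** We use the usual indistinguishability argument on trees. Start with a root cell activated by $d$ samples of level 1. Each sample brings $g-1$ new cells. Each new cell of a sample of level $s\le r$ is also activated by $d-1$ new samples of level $s+1$. Then

$$n=d\sum_{s=0}^r[(d-1)(g-1)]^s\le d^{r+1}g^r .$$

Every sample has a cell used by no earlier sample, so $D$ is positive definite.

Number the cells and samples uniformly at random, and fix a sample $k$ of level 1. Everything seen by its cells lies within $r$ steps of $k$. All cells of samples of level at most $r$ have count $d$, so this neighborhood has automorphisms permuting the $g$ cells of $k$ arbitrarily. The shares of these cells thus have the same distribution, and each has mean $1/g$. The expected load of the root is $d/g$, and some numbering gives at least this value. ∎

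### 2.2 Cyclic learning time after r passes

Write $\tau_r$ and $\lambda_r$ for the quantities belonging to $F^{(r)}$. Changing the credits also changes $\lambda_r$. We therefore give a second bound in terms of $\mu=\lambda_{\min}(A^{\mathrm T}A)$, which depends only on the training set.

**Theorem 4** Let $D$ be positive definite. In every order of presentation,

$$\beta(2-\beta)\,\tau_r\le g^6\,\frac{n^{2/(r+1)}}{\lambda_r}\tag{10}$$

and

$$\beta(2-\beta)\,\tau_r\le\begin{cases}g\,n^2/\mu,&r=0;\\ g^{5/2}n^{3/2}/\mu,&r=1;\\ g^{3r-2}\,n/\mu,&r\ge2.\end{cases}\tag{11}$$

**Proof** Formula (10) follows from Theorems 1 and 2. For Formula (11), define

$$\kappa=\max_jF_j\sum_{k\sim j}v_k^{1/2},\qquad \bar u=\max_ju_j .$$

Two applications of the Cauchy–Schwarz inequality give

$$|x|^{\mathrm T}D|x|=\sum_jF_j\Big(\sum_{k\sim j}|x_k|\Big)^2\le g\kappa\sum_kg_k^{1/2}|x_k|^2\le g\kappa\,\|x\|\,(x^*Gx)^{1/2}.$$

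Also $x^*Dx\ge\mu\|x\|^2/\bar u$. Substitution in Formula (5) yields

$$\beta(2-\beta)\,\tau\le g^2\kappa^2\bar u/\mu .\tag{12}$$

For $r=0$, we have $\bar u=1$ and $\kappa^2\le n^2/g$. For $r\ge1$, Lemma 3 gives $\bar u\le g^{r-2}n$, and only $\kappa$ remains to be bounded.

For $r=1$, Cauchy–Schwarz and Theorem 2 give

$$\kappa^2\le\max_jF_jf(j)\,\ell_j=g\ell^{(1)}\le g^{3/2}n^{1/2}.$$

For $r\ge2$, write $h=h_k^{(r)}$. Lemma 2 gives $h^{r-1}\le g^rv_k^{(r-1)}$ and $gh\ge1$. Hence

$$h\le g^{r-2}h^{r-1}\le g^{2r-2}v_k^{(r-1)},$$

that is, $(v_k^{(r)})^{1/2}\le g^{r-1}v_k^{(r-1)}$. Summing over $k\sim j$ and using Eq. (4), we get $\kappa\le g^{r-1}$.

Inserting these bounds in Formula (12) proves Formula (11). ∎

With $r=m$ passes, Formula (10) bounds the penalty $\lambda_r\tau_r$ by $4g^6/[\beta(2-\beta)]$, whatever the size and order of the training set.

## 3 Worst-Case Examples

Three constructions show that no exponent of $n$ in Theorem 4 can be lowered. In this section, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$ and $\beta$, and $d$ is a large integer.

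**Theorem 5** Let $g=3$, and fix $r\ge0$ and $0<\beta<2$. Each of the following holds on a family of training sets with $D$ positive definite and $n\to\infty$.

a) $\mu\asymp1$, and $\lambda_t\asymp1$ for all $t\le r+1$. In every order, $\tau_t\asymp n^{2/(r+1)}$ for $t\le r$, while $\tau_{r+1}\asymp1$.

b) $\tau_1\asymp n^{3/2}/\mu$ in a suitable order.

c) If $r\ge2$, then $\tau_r\asymp n/\mu$ in every order.

Part a) with $r=0$ also attains the first line of Formula (11).

In each example the cells can be split into three layers, with every sample activating one cell per layer. Any such pattern arises from the grids of Albus, without hashing, if the input dimension is large enough. Indeed, let layer $a\in\{0,1,2\}$ quantize each coordinate $X$ as $\lfloor(X+a)/3\rfloor$. Give each cell of layer $a$ its own coordinate, equal to $3-a$ on the samples activating it and $2-a$ on the others. Only layer $a$ separates these two values.

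To bound $\lambda$ and $\mu$ from below, we use

$$y^{\mathrm T}D^{-1}y=\min\Big\{\sum_ju_jw_j^2:\ A^{\mathrm T}W=y\Big\},\qquad \frac1\lambda=\max_{y\ne0}\frac{y^{\mathrm T}D^{-1}y}{\sum_kv_ky_k^2}.\tag{13}$$

Solvability of $A^{\mathrm T}W=y$ for all $y$ also shows that $D$ is positive definite.

### Example 1

This example proves part a). Take a complete $d$-ary tree of depth $r+1$. Each vertex $a$ is a cell, and each non-leaf vertex also has a twin cell $a'$. Each non-root vertex $b$, with parent $a$, gives a sample $\{a,a',b\}$. Thus $n\asymp d^{r+1}$. The layers are the vertices of even depth, those of odd depth, and the twins.

By symmetry, $v_k$ depends only on the depth $s$ of $b$. Denote it by $v_s$, and put $v_0=v_{r+2}=0$. Equation (4) reads

$$\frac1{v_s^{(t+1)}}=\frac1{v_{s-1}^{(t)}+dv_s^{(t)}}+\frac1{dv_s^{(t)}}+\frac1{v_s^{(t)}+dv_{s+1}^{(t)}},\qquad v_s^{(0)}=\frac13 .\tag{14}$$

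We claim that

$$v_s^{(t)}\asymp d^{\min(t,\,r+1-s)}\qquad(1\le s\le r+1,\ \ 0\le t\le r+1).\tag{15}$$

If this holds at $t$, the last denominator in Eq. (14) has order $d^{\min(t+1,\,r+1-s)}$. The other two denominators have at least this order, which proves the claim at $t+1$. It also shows that $u_b\asymp v_s$ at each of these passes.

Given targets $y_b$, put $w_b=y_b$ and $w_{b'}=-y_b$, with zero weights on the two root cells. This solves $A^{\mathrm T}W=y$. Since $u_{b'}\le u_b$, Eq. (13) gives $\lambda_t\gtrsim1$. Always $\lambda_t\le1$, because $G^{-1}D$ has unit diagonal. Also $\mu=3\lambda_0$.

Let $t\le r$. The two root cells receive a total share $P$ of each sample of depth 1. Here $P=2/3$ for $t=0$, and otherwise

$$P=\frac{2v_1^{(t)}}{d\,v_1^{(t-1)}}\asymp1 .$$

Scale $F$ so that $g_k=1$ on these $d$ samples. Put $x=e^{2\pi\mathrm iq/d}$ on the $q$-th of them to be presented, and $x=0$ on all other samples. Then $x^*Dx=(1-P)d$ and

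$$|x^*Sx|=2P\sum_{q=1}^{d-1}(d-q)\sin\frac{2\pi q}{d}=Pd\cot\frac\pi d .$$

Lemma 1a) applies with $\omega\asymp d$ and gives $\tau_t\gtrsim d^2$. All loads are at most $d+1$, so Theorem 1 gives $\tau_t\lesssim d^2$.

For $t=r+1$, the share of either parent cell in a sample of depth $s$ is at most $v_s^{(r+1)}/(dv_s^{(r)})\asymp1/d$. All loads are then bounded, and Theorem 1 gives $\tau_{r+1}\asymp1$.

### Example 2

This example proves part b). Let $d$ be a power of two, and take four copies of a complete binary tree with $d$ leaves. Every node is a *core* sample and has its own *link* cell. An internal node activates its own link and those of its two children. Assign the links to layers, in the same way in all copies, so that these three always lie in different layers.

There are also three *hub* cells, one per layer, common to all copies. A leaf activates its link and the hubs of the other two layers. Each hub is activated by at least one of any two sibling leaves. It therefore occurs in $\nu$ leaves of each copy, where $d/2\le\nu\le d$.

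Finally, give each link $e$ a twin $e'$ and a group of *ballast* samples. Each ballast sample activates $e$, $e'$ and one private cell. The four root links get $d^2$ such samples each, and every other link gets $d$. Thus $n\asymp d^2$.

Take $F_j=1/f(j)$. Then all $u_j\lesssim d^2$, while $v_k\ge d/3$ on core samples and $v_k\ge1/3$ on ballast samples.

To solve $A^{\mathrm T}W=y$, set the hub weights to zero, put $w_{e'}=-w_e$, and give each private cell the target of its sample. The link weights must then satisfy $(I+B)w=y_{\rm core}$, where $B$ sums over the two children. Since $\|B\|=\sqrt2$ and $B^{1+\log_2d}=0$,

$$\|w\|\le\sum_{s=0}^{\log_2d}2^{s/2}\,\|y_{\rm core}\|\le4\sqrt d\,\|y_{\rm core}\| .$$

Equation (13), applied with $F=I$, gives $\mu\gtrsim1/d$. Applied with $F_j=1/f(j)$, it gives

$$y^{\mathrm T}D^{-1}y\lesssim d^3\|y_{\rm core}\|^2+\|y_{\rm ballast}\|^2\lesssim d^2\sum_kv_ky_k^2 ,$$

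so $\lambda_1\gtrsim d^{-2}$.

Present the copies $q=0,1,2,3$ one after another. Put $x_k=\mathrm i^q(-1)^s$ on each node of depth $s$ in copy $q$, and $x_k=0$ on the ballast. The vector $Ax$ vanishes except at the four root links, so $x^*Dx=4/(d^2+1)$.

Pairs of samples in the same copy contribute nothing to $x^*Sx$, because their products $\bar x_ix_k$ are real. Different copies share only hubs. A hub contributes

$$\frac{\nu^2}{4\nu}\cdot2\mathrm i\,\operatorname{Im}\sum_{q>q'}\mathrm i^{\,q'-q}=-\mathrm i\nu .$$

The three values of $\nu$ add up to $2d$, so $|x^*Sx|=2d$. Lemma 1a) applies with $\omega\asymp d^3$, since $\lambda_1\omega\gtrsim d$ and $m\lesssim\log d$. Therefore

$$\tau_1\gtrsim d^{-2}d^6=d^4\gtrsim n^{3/2}/\mu .$$

Theorem 4 supplies the reverse inequality.

### Example 3

This example proves part c). Samples 1 and 2 are $\{a_1,b_1,e\}$ and $\{a_2,b_2,e\}$. There are also $d$ samples activating $a_1$, $b_2$ and a private cell, and $d$ samples activating $a_2$, $b_1$ and a private cell. Thus $n=2d+2$.

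Given $y$, put

$$w_{a_1}=w_{b_1}=-w_{a_2}=-w_{b_2}=\frac{y_1-y_2}4,\qquad w_e=\frac{y_1+y_2}2,$$

and give each private cell the target of its sample. Then $A^{\mathrm T}W=y$ and $\|W\|\le\|y\|$, so $\mu\ge1$.

Induction in Eq. (4) shows that $g_k^{(r)}\asymp1$ for all samples. It also shows that $F_j^{(r)}\asymp1/d$ on $a_1,a_2,b_1,b_2$ and $F_j^{(r)}\asymp1$ on all other cells. The loads are therefore bounded, and so is $\Lambda$.

The vector $x=(1,-1,0,\dots,0)$ gives $\lambda_r\lesssim1/d$. On the hyperplane $x_1=0$, the cell $e$ and the private cells alone give $x^{\mathrm T}Dx\gtrsim x^{\mathrm T}Gx$. Hence $\lambda'\gtrsim1$. By Lemma 1b), in every order,

$$4\tau_r\ge c/\lambda_r-O(\lambda_r^{-1/2}\log d)\gtrsim d\gtrsim n/\mu .$$

Theorem 4 again supplies the reverse inequality, and Theorem 5 follows. ∎

## 4 Conclusions

The inverse activation count is the first of a sequence of credit rules, each requiring one more pass through the inputs. After $r$ passes, the largest load is within a factor $g^2n^{1/(r+1)}$ of the optimum, and no deterministic $r$-local rule has a smaller exponent.

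For linearly independent association vectors and fixed credits, the penalty for cyclic order is $O(n^{2/(r+1)})$, and one additional pass can remove it completely on suitable training sets. Relative to $1/\mu$, the worst-case learning time has exponent $2$ for CMAC, $3/2$ for CA-CMAC, and $1$ for every fixed number of passes from two onward. These exponents are attained with $g=3$.

The comparisons are between worst cases, and do not say that credit assignment is faster on every training set. The powers of $g$ are not claimed to be optimal. The examples use inputs of high dimension, and the worst case in a fixed low dimension remains open.
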